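# Conductance as the breakdown point of respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Respondent-driven sampling (RDS) is justified by a random-walk model that participants do not follow exactly. We determine how much departure from this model an analysis can survive. We work in the with-replacement Markov model, with a bounded trait and seeds drawn from a law at most twice the stationary one. A fraction $\varepsilon$ of recruitments, measured under the stationary law, may be irregular, and all reports descending from such a recruitment are arbitrary. Over networks of conductance at least $\Phi$, the smallest worst-case error attainable in large samples has order $\min(1,\varepsilon/\Phi)$. It is attained, whatever the population size, when the seed recruits three people and everyone else recruits two. The estimator, tuned using $\Phi$, averages clipped differences along the recruitment tree. If nobody recruits more than one person, the error is at least of order $\min(1,\varepsilon/\Phi^2)$. The gain from multiple recruitment necessarily requires large samples: no design of size $n$ improves on this second rate by more than a factor of order $\log^2 n$. The main tool is an isoperimetric inequality showing that the recruitment tree inherits the conductance of the network.

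KEY WORDS: breakdown point; conductance; hidden populations; Markov chain Monte Carlo; multiple recruitment; respondent-driven sampling; robust estimation

## 1. INTRODUCTION

RDS studies a hidden population by asking its members to recruit one another [1]. The usual estimators treat each referral as a step of a random walk on an undirected social network [2]. Goel and Salganik [3] analyzed this model as Markov chain Monte Carlo (MCMC). They showed that estimates are harmed by bottlenecks anywhere in the network, and by letting each participant recruit several others. Rohe [4] extended their variance calculation to general networks, and Roch and Rohe [5] showed how reweighting can reduce the variance.

These results take the walk to be correct. In the field, some ties are not reciprocated, some recruiters favor particular contacts, and some participants are impostors who join for the payment. Goel and Salganik list these problems and ask what they do to RDS estimates. Later work has studied particular violations by simulation [6, 7], developed diagnostics [8], and proposed corrections under specific models [9]. We are not aware of a result that gives the best accuracy attainable when the violations are unspecified.

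The difficulty is that violations are inherited, since one impostor can supply an entire branch of the sample. If each recruitment goes wrong with probability $\varepsilon$, the expected share of wave $H$ with an unbroken line of proper recruitments is $(1-\varepsilon)^H$. In a long study, almost every observation is suspect.

We show that accurate estimation is nevertheless possible. In the model of Section 2, for networks of conductance at least $\Phi$:

1. The minimax error has order $\min(1,\varepsilon/\Phi)$. An explicit estimator attains it with two coupons per participant (three for the seed) and $O(\Phi^{-2}\log(2+\Phi/\varepsilon))$ waves.
2. Single recruitment leaves an error of order at least $\min(1,\varepsilon/\Phi^2)$, whatever the estimator. So does every linear estimator on a fixed recruitment forest.
3. Every design of size $n$ leaves an error of order at least $\min\{1,\varepsilon/(\Phi\log 2n)^2\}$.

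Thus the two sides of Cheeger's inequality, $\Phi$ and $\Phi^2$, are the breakdown points of multiple and single recruitment. We also identify, for each fixed network and trait, the bottleneck that determines the error as $\varepsilon\to0$.

Several ingredients have precedents. Clipping goes back to Huber [10], and perturbation bounds of the form 'error per step times mixing time' are standard for Markov chains [11]. Clipped averaging is used for fault-tolerant distributed computing, with guarantees in terms of the spectral gap and the faulty weight at each node [12, 13]. Ben-Ameur *et al.* [14] use total variation for robust consensus, and a cut quantity like the one in Section 3.3 appears there. Those algorithms run on the network itself, as do methods that use expansion to limit fake accounts [15, 16]. An RDS investigator sees only a sampled tree, on which most vertices may be corrupt. Hopkins and Li [17] study a different robust problem on trees, recovering the state at the root of a known broadcast process. Our isoperimetric inequality extends to arbitrary reversible chains an expansion property known for independent labels [18, 19].

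Section 2 defines the model and the estimator. Section 3 relates the error to community structure, and Section 4 compares single and multiple recruitment. Section 5 discusses implications and limitations. Proofs are in Appendices A–C.

## 2. RDS WITH IRREGULAR RECRUITMENT

### 2.1. The Markov model

Let $V$ be a finite population with at least two members. They are joined by a connected network with symmetric weights $W(x,y)\ge0$, with loops allowed. Put

$$W_x=\sum_y W(x,y),\qquad K(x,y)=\frac{W(x,y)}{W_x},\qquad \pi(x)=\frac{W_x}{\sum_y W_y},\qquad Q(x,y)=\pi(x)K(x,y).$$

In the ideal model, a participant $x$ who is asked to recruit produces $y$ with probability $K(x,y)$, independently of earlier recruitments. The conductance of the network is

$$I=\min_{0<\pi(S)\le 1/2}\frac{Q(S,S^c)}{\pi(S)},\qquad\text{where } Q(S,S^c)=\sum_{x\in S,\,y\notin S}Q(x,y).$$

The spectral gap is $\gamma=1-\beta_1$, where $\beta_1$ is the second largest eigenvalue of $K$. Cheeger's inequality states that $I^2/2\le\gamma\le 2I$ [3, Theorem C.1].

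We estimate $\mu=\sum_x\pi(x)f(x)$ for a trait $f:V\to[0,1]$. Prevalence is a ratio of two such means (Section 2.3).

Seeds are drawn independently from an unknown law $\nu\le\kappa\pi$. We allow $\kappa>1$ because a supply of exactly stationary seeds would make recruitment unnecessary. A *design* enrolls a bounded number of participants. At each step it either draws a seed or asks an earlier participant for one more recruit, and it may be adaptive and randomized. The data are the recruitment forest and the reported values $Y_v\in[0,1]$. A *procedure* is a design together with an estimator.

### 2.2. Violations

A violation is described by a function $e:V\times V\to[0,1]$, whose *rate* is

$$\sum_{x,y}Q(x,y)e(x,y).$$

Seeds are *regular*, and regular participants report their true value of $f$. When a regular participant $x$ recruits, a contact $y$ is drawn from $K(x,\cdot)$. With probability $1-e(x,y)$, this contact enrolls as a regular participant. Otherwise the recruit and all of the recruit's descendants are *irregular*. Their reports are chosen by an adversary who knows the network, the procedure and all the random choices. The investigator is not told who is regular.

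This model includes the following cases.

- *Preferential recruitment, unreciprocated ties and impostors.* Suppose the true referral kernel is $\tilde K$, possibly leading outside $V$. Take $e=(1-\tilde K/K)_+$. The rate is $\sum_x\pi(x)\|\tilde K(x,\cdot)-K(x,\cdot)\|_{TV}$.
- *Unreliable respondents.* Suppose the members of a set $S$ lie or recruit arbitrarily. Take $e(x,y)=1_{\{y\in S\}}$, which has rate $\pi(S)$. The chance that the seed is in $S$ adds at most $\kappa\pi(S)$ to our error bounds.
- *Occasional unused coupons.* Count the missing branch as irregular and fill it with zeros.

Fix $0<\varepsilon\le1$ and $0<\Phi\le1/4$. The *risk* of a procedure is the supremum of $\mathbb E|\hat\mu-\mu|$ over all networks with $I\ge\Phi$, all traits, all seed laws $\nu\le2\pi$, and all violations of rate at most $\varepsilon$.

### 2.3. A clipped estimator

In the *two-coupon design*, one seed $o$ recruits three people and everyone else recruits two, for $H$ waves. The recruitment tree is the ball of radius $H$ about $o$ in the 3-regular tree $\mathbb T$. It has $n=3\cdot2^H-2$ vertices.

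Write $[z]_b=\max(-b,\min(b,z))$, and define

$$(Tu)(v)=u(v)+\frac16\sum_{w\sim v}[u(w)-u(v)]_b. \tag{1}$$

The sum includes the recruiter of $v$ as well as the recruits of $v$. Given $b>0$ and $0\le\eta\le1/2$, set

$$\hat u_0=Y,\qquad \hat u_{t+1}=\eta Y+(1-\eta)T\hat u_t,\qquad \hat\mu=\hat u_H(o). \tag{2}$$

At time $t$ we need $\hat u_t$ only in the first $H-t$ waves, so the computation takes $O(n)$ operations. Every update is a convex combination, and $T$ is nondecreasing in every coordinate.

To estimate the population mean $p=|V|^{-1}\sum_x f(x)$, suppose participants also report $W_x$, and let $W_{\min}$ be a known lower bound on these weights. Apply (2) to the traits $fW_{\min}/W_x$ and $W_{\min}/W_x$, and let $\hat p$ be the ratio of the results. By monotonicity $\hat p\in[0,1]$. It follows that $|\hat p-p|$ is at most $\bar W/W_{\min}$ times the sum of the two errors, where $\bar W$ is the mean of $W_x$ over $V$.

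## 3. EFFECTS OF COMMUNITY STRUCTURE

### 3.1. The minimax error

Throughout, $c_0$ and $C_0$ are absolute positive constants.

**Theorem 3.1**

Use the two-coupon design with $H\ge1$ waves, and the estimator (2) with $\eta=0$ and $b=\Lambda/H$. The following hold for every network, trait, seed law $\nu\le\kappa\pi$ and violation of rate at most $\varepsilon$.

(a) If $\Lambda\ge C_0/I$, then $\mathbb E|\hat\mu-\mu|\le2\kappa\,(\varepsilon\Lambda+e^{-c_0I^2H})$.

(b) If $\Lambda\ge C_0/\gamma$, then $\mathbb E|\hat\mu-\mu|\le2\kappa\,(\varepsilon\Lambda+e^{-c_0\gamma H})$.

The first term does not grow with $H$, although the share of regular participants may tend to zero. The second term is a negative power of $n$, like the error found in [3, Theorem 4.2] without violations. In the two-group model of [3] we have $\gamma=2I$, and part (b) gives the faster decay. When $\gamma$ is close to $I^2$, part (a) tolerates far more violations.

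No other method improves on the first term by more than a constant factor.

**Theorem 3.2**

Every procedure has risk at least $\frac18\min(1,\varepsilon/\Phi)$. The procedure of Theorem 3.1, with $\Lambda=C_0/\Phi$ and $H\ge c_0^{-1}\Phi^{-2}\log(\Phi/\varepsilon)$, has risk at most $4(C_0+1)\varepsilon/\Phi$. Hence the minimax risk has order $\min(1,\varepsilon/\Phi)$.

The estimator can also be tuned without knowing $\Phi$. If $\varepsilon$ is known, the choice $\Lambda=\delta/\varepsilon$ gives limiting error at most $2\kappa\delta$ on every network with $I\ge C_0\varepsilon/\delta$.

### 3.2. Why the estimator works

Let $(X_v)_{v\in\mathbb T}$ be the ideal process on the whole of $\mathbb T$, with $X_o\sim\pi$. By reversibility, its law is invariant under all automorphisms of $\mathbb T$.

A *local rule* assigns to each vertex $v$ a number $u(v)$, given by one fixed function of the isomorphism class of the labeled ball of radius $r$ about $v$. Let $o'$ be a neighbor of $o$, and write $\nabla u=u(o')-u(o)$.

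Let $u_t$ be the local rule obtained by running (2) on the ideal reports $f(X_v)$. The terms of (1) change sign when an edge is reversed, so $\mathbb Eu_t(o)=\mu$ for all $t$. Clipping therefore creates no bias in the stationary model. It also limits what can pass through an irregular edge.

**Lemma 3.1**

For the two-coupon design, a seed law $\nu\le\kappa\pi$ and a violation of rate at most $\varepsilon$,

$$\mathbb E|\hat\mu-\mu|\le\kappa\Big(\mathbb E|u_H(o)-\mu|+2\varepsilon b\min(H,1/\eta)\Big).$$

It remains to show that $u_H(o)$ approaches $\mu$ even when $b$ is very small. This is not obvious, because each vertex of the tree sees only three random contacts of the person it represents. The next theorem says that three are enough. It involves the quantity

$$\Lambda_f=\max_{\emptyset\ne S\subsetneq V}\frac{\big|\sum_{x\in S}\pi(x)(f(x)-\mu)\big|}{Q(S,S^c)}\le\frac1I.$$

**Theorem 3.3** (The tree inherits the network's expansion)

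Every local rule $u$, of any radius, satisfies the following.

(a) If $u\ge0$ and $\mathbb P(u(o)>0)\le1/2$, then $\mathbb E|\nabla u|\ge (I/110)\,\mathbb Eu(o)$.

(b) $\operatorname{Var}u(o)\le(81/\gamma)\,\mathbb E(\nabla u)^2$.

(c) $\big|\mathbb E[(f(X_o)-\mu)u(o)]\big|\le37\Lambda_f\,\mathbb E|\nabla u|$.

### 3.3. The bottleneck that matters for a given trait

Goel and Salganik observe that a network has only one conductance, although different traits are estimated with different accuracy. For robustness, the trait-specific quantity is $\Lambda_f$. It compares the excess of the trait on one side of a cut with the recruitment across that cut. In their two-group model, with homophily parameter $c$, the cut between the groups gives the ratio $|p_A-p_B|/(2c)$.

**Theorem 3.4**

Fix a network and a nonconstant trait $f$.

(a) Use the two-coupon design with $H\ge2$, and the estimator (2) with $\eta=(\log H)/(2H)$ and $b=\eta\Lambda$, where $\Lambda\ge C_0\Lambda_f$. For $\nu\le\kappa\pi$ and every violation of rate at most $\varepsilon$,

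$$\mathbb E|\hat\mu-\mu|\le\kappa\Big(2\varepsilon\Lambda+(2+\Lambda)\sqrt{(\log H)/H}\Big).$$

(b) For all sufficiently small $\varepsilon$ there is a network $W'$ on $V$, tending to $W$ as $\varepsilon\to0$, whose mean satisfies $|\mu'-\mu|\ge\varepsilon\Lambda_f$. Under every design, ideal sampling from $W'$ with stationary seeds gives data with the same law as sampling from $W$ with some seed law $\nu\le2\pi$ and some violation of rate $\varepsilon$.

By (b), every procedure has expected error at least $\varepsilon\Lambda_f/2$ in one of these two situations. Since $\Lambda_f$ is continuous in $W$, part (a) attains this order in both as $H\to\infty$.

## 4. EFFECTS OF MULTIPLE RECRUITMENT

Suppose a community lies at the far end of a corridor of $L$ social groups. The conductance has order $1/L$, but only about one in $L$ chains entering the corridor reaches the community before turning back. A single chain cannot distinguish these rare arrivals from equally rare fraud. A branching sample can, because it reaches the community from almost every entry into the corridor.

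Call an estimator *linear* if it has the form $a_0+\sum_va_vY_v$, with the forest and coefficients fixed in advance. On regular networks this includes the usual RDS estimator [2], with any burn-in, and generalized least squares with a prespecified covariance [5].

**Theorem 4.1**

(a) Suppose that no participant recruits more than one person, or that the estimator is linear. Then the risk is at least $\frac1{128}\min(1,\varepsilon/\Phi^2)$, for any number of seeds and any sample size.

(b) If $\varepsilon\le\Phi^2/2$, some single-recruitment procedure with $O(\Phi^2\varepsilon^{-2}\log(\Phi^2/\varepsilon))$ participants has risk $O(\varepsilon\Phi^{-2}\log(\Phi^2/\varepsilon))$.

Define the *breakdown point* of a class of procedures as the largest $\varepsilon$ at which their risk can be kept below a fixed small tolerance, say $1/400$. By Theorems 3.2 and 4.1, it has order $\Phi^2$ with one coupon and order $\Phi$ with two. Further coupons do not change the order.

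The sample size in Theorem 3.2 is exponential in a power of $1/\Phi$. This cannot be avoided.

**Theorem 4.2**

Every procedure that enrolls at most $n$ participants, adaptively or not, has risk at least

$$\frac1{384}\min\Big\{1,\frac{\varepsilon}{\Phi^2\log^2(2n)}\Big\}.$$

In particular, a risk of at most $C\varepsilon/\Phi<1/384$ requires $\log(2n)\ge(384\,C\,\Phi)^{-1/2}$.

## 5. CONCLUSION

### 5.1. Summary

Table I collects the worst-case results.

Table I. Order of the smallest attainable risk, truncated at 1.

| Procedures | Risk |
|---|---|
| Single recruitment, unrestricted sample size | $\varepsilon/\Phi^2$, up to a logarithm |
| Any design, $n$ a sufficiently large fixed power of $1/(\varepsilon\Phi)$ | $\varepsilon/\Phi^2$, up to logarithms |
| Two coupons (three for the seed), unrestricted sample size | $\varepsilon/\Phi$ |
| Any design, unrestricted sample size | $\varepsilon/\Phi$ |

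### 5.2. Implications and directions for further research

*Community structure.* In [3], conductance serves as an interpretable proxy for the spectral gap, with a quadratic loss. For tolerance of violations, conductance itself is the right quantity, up to constants.

*Multiple recruitment.* Goel and Salganik recommend fewer coupons in order to reduce variance. Branching nevertheless carries information that no collection of single chains contains. The same holds for computer-driven MCMC with an inexact transition kernel, which gives one answer to their question of whether branching could be useful there.

*Sample size.* Our results describe limits of inference and do not give a recipe for a study of 500 people. The constants in the proofs are large and have not been optimized. For $\varepsilon$ a small constant multiple of $\Phi$, the logarithm of the sample size needed to attain the minimax order lies between constant multiples of $\Phi^{-1/2}$ and $\Phi^{-2}$. We have not determined the exponent.

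*Assumptions.* We assume sampling with replacement, and we treat unused coupons only as violations. Extending the upper bounds to irregular recruitment trees with frequent nonresponse, and to sampling without replacement, remains open.

## APPENDIX A: ISOPERIMETRY OF THE RECRUITMENT TREE

Write $\|\cdot\|$ for the $L^2$ norm. We use the Markov property in the following form: given $X_v$, the labels in the three branches at $v$ are independent.

**Lemma A.1**

Every local rule satisfies $\mathbb E\operatorname{Var}(u(o)\mid X_o)\le18\,\|\nabla u\|^2$.

*Proof*

Let $u$ have radius $r$. Let $a(v)$ be the orthogonal projection of $u(v)$ onto the span of the variables $g(X_w)$, where $g:V\to\mathbb R$ and $w$ lies in the ball of radius $r$ about $v$. Put $m=u-a$. Projection commutes with automorphisms, so $a$ and $m$ are local rules of radius $r$.

We have $\mathbb E[m(o)\mid X_w]=0$ for every $w$ in the ball about $o$. Each component of the complement of this ball is attached to it at a single vertex. By the Markov property, $m(o)$ is orthogonal to every function of the labels in one such component. Hence $m(o)$ is orthogonal to $g(X_w)$ for all $w\in\mathbb T$, and to $m(v)$ whenever $d(o,v)>2r$. The first fact gives

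$$\|\nabla u\|^2=\|\nabla a\|^2+\|\nabla m\|^2,\qquad \mathbb E\operatorname{Var}(u(o)\mid X_o)=\mathbb E\operatorname{Var}(a(o)\mid X_o)+\|m(o)\|^2. \tag{A1}$$

We bound the two parts separately.

*The remainder $m$.* Let $P$ be the operator that averages a local rule over the three neighbors of each vertex. It is a self-adjoint contraction for the inner product $\langle u,\tilde u\rangle=\mathbb Eu(o)\tilde u(o)$. By Kesten's theorem [20], the $k$-step transition probabilities of simple random walk on $\mathbb T$ are at most $\rho^k$, where $\rho=2\sqrt2/3$. Since $m(o)$ is orthogonal to $m(v)$ for $d(o,v)>2r$,

$$\langle m,P^{2k}m\rangle\le N_r\,\rho^{2k}\|m(o)\|^2,$$

where $N_r$ is the size of a ball of radius $2r$. Letting $k\to\infty$ shows that the spectral measure of $m$ is supported in $[-\rho,\rho]$. Therefore

$$\|\nabla m\|^2=2\|m(o)\|^2-2\langle m,Pm\rangle\ge2(1-\rho)\|m(o)\|^2\ge\|m(o)\|^2/9.$$

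*The additive part $a$.* Since $a(o)$ is a sum of functions of single labels,

$$a(o)=\mathbb E[a(o)\mid X_o]+A_1+A_2+A_3,$$

where $A_i$ depends only on $X_o$ and branch $i$, and $\mathbb E[A_i\mid X_o]=0$. The $A_i$ are orthogonal, and by symmetry they have a common norm $\sigma$. Thus $\mathbb E\operatorname{Var}(a(o)\mid X_o)=3\sigma^2$.

Let $o'$ lie in branch 1, and let $\mathcal G$ be generated by $X_o$ and that branch. Then

$$\|a(o)-\mathbb E[a(o)\mid\mathcal G]\|=\|A_2+A_3\|=\sqrt2\,\sigma.$$

On the other hand, $\mathcal G$ determines $X_{o'}$ and two of the three branches at $o'$. The same decomposition at $o'$ therefore gives $\|a(o')-\mathbb E[a(o')\mid\mathcal G]\|\le\sigma$. The map $Z\mapsto Z-\mathbb E[Z\mid\mathcal G]$ is a contraction, so $\|\nabla a\|\ge(\sqrt2-1)\sigma$. Hence $3\sigma^2\le18\|\nabla a\|^2$, and the lemma follows from (A1). $\square$

*Proof of Theorem 3.3*

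For $g:V\to\mathbb R$, write $\nabla g=g(X_{o'})-g(X_o)$. For a set $S$ we have $\mathbb E|\nabla1_S|=2Q(S,S^c)$. Integrating over level sets gives, for a median $g_0$ of $g$ under $\pi$,

$$\mathbb E|g(X_o)-g_0|\le\frac{\mathbb E|\nabla g|}{2I},\qquad \big|\mathbb E[(f(X_o)-\mu)g(X_o)]\big|\le\frac{\Lambda_f}2\,\mathbb E|\nabla g|. \tag{A2}$$

Now let $g(X_o)=\mathbb E[u(o)\mid X_o]$.

(b) By Lemma A.1 and the triangle inequality, $\|\nabla g\|^2\le(1+2\sqrt{18})^2\|\nabla u\|^2\le90\|\nabla u\|^2$. Also $\operatorname{Var}g(X_o)\le\|\nabla g\|^2/(2\gamma)$. Thus $\operatorname{Var}u(o)\le(18+45/\gamma)\|\nabla u\|^2$, and (b) follows from $\gamma\le2$.

For (a) and (c), the level sets of a local rule are local rules. By integrating over them, we may assume that $u$ takes values in $\{0,1\}$. Put $d=\mathbb E|\nabla u|=\|\nabla u\|^2$. Then

$$\mathbb E|u(o)-g(X_o)|=2\,\mathbb E\operatorname{Var}(u(o)\mid X_o)\le36d,$$

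so $\mathbb E|\nabla g|\le73d$. Part (c) follows from (A2).

For (a), note that $0\le g\le1$ implies $\operatorname{Var}g(X_o)\le\mathbb E|g(X_o)-g_0|$. Since $\mathbb Eu(o)\le1/2$ and $I\le1$,

$$\tfrac12\mathbb Eu(o)\le\operatorname{Var}u(o)\le18d+\frac{73d}{2I}\le\frac{55d}I.\qquad\square$$

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

*Proof of Lemma 3.1*

The argument uses the classical link between monotone conservative maps and $L^1$ stability [21].

Attach independent uniform variables $U_{vw}$ to the edges of $\mathbb T$. We generate the actual study from $(X,U)$ by declaring a recruitment of $w$ by a regular participant $v$ to be irregular when $U_{vw}<e(X_v,X_w)$. Call the edge *marked* if

$$U_{vw}<\max\{e(X_v,X_w),\,e(X_w,X_v)\}.$$

When $X_o\sim\pi$, the labels and marks have an automorphism-invariant law, and each edge is marked with probability at most $2\varepsilon$. Let $\mathcal C$ be the component of $o$ after the marked edges are deleted. Every participant in $\mathcal C$ is regular.

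Define $u_t^+$ and $u_t^-$ on all of $\mathbb T$ by running (2) on the ideal reports, with each term of (1) that belongs to a marked edge replaced by $+b$ or $-b$, respectively. The expression

$$u(v)+\frac16\sum_{w\sim v,\ vw\text{ unmarked}}[u(w)-u(v)]_b$$

is nondecreasing in every coordinate. For $v\in\mathcal C$ it involves only vertices of $\mathcal C$. The remaining terms of (1) lie in $[-b,b]$ whatever the adversary does. By induction, $u_t^-\le u_t\le u_t^+$ everywhere, and $u_t^-\le\hat u_t\le u_t^+$ on the first $H-t$ waves of $\mathcal C$. Hence

$$|\hat\mu-\mu|\le|u_H(o)-\mu|+u_H^+(o)-u_H^-(o). \tag{B1}$$

The right side is a nonnegative function of $(X,U)$ alone. Its mean under $X_o\sim\nu$ is therefore at most $\kappa$ times its mean under $X_o\sim\pi$.

In the stationary case, let $d_t=\mathbb E[u_t^+(o)-u_t^-(o)]$. Terms from unmarked edges have mean zero, because reversing an edge preserves the law and changes their sign. The expected number of marked edges at $o$ is at most $6\varepsilon$. Thus $d_0=0$ and $d_{t+1}\le(1-\eta)(d_t+2\varepsilon b)$, which gives $d_H\le2\varepsilon b\min(H,1/\eta)$. $\square$

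The next two proofs use a common observation. We may write $(Tg)(v)$ as the average over $w\sim v$ of $g(v)+\frac12[g(w)-g(v)]_b$. For a local rule $g$ and a convex function $\psi$, Jensen's inequality and edge reversal then give

$$\mathbb E\psi((Tg)(o))\le\mathbb E\psi(g(o))-\tfrac12\mathbb ED. \tag{B2}$$

Here $y\le z$ are the values of $g$ at $o$ and $o'$, $\ell=\frac12\min(b,z-y)$, and

$$D=\psi(y)+\psi(z)-\psi(y+\ell)-\psi(z-\ell)\ge0.$$

*Proof of Theorem 3.1*

By Lemma 3.1, it suffices to bound $\mathbb E|u_H(o)-\mu|$. We use an exponential potential, in the spirit of [22]. Let $\alpha\in(0,1]$, $s=\alpha/b$ and $\psi(z)=\cosh(sz)-1$.

*Step 1: one edge.* For $0\le y\le z$, put $\Delta=\psi(z)-\psi(y)$ and $\Sigma=\psi(y)+\psi(z)$. We claim that

$$\Delta^2\le4D\Sigma\qquad\text{or}\qquad\Delta\le5D/\alpha. \tag{B3}$$

Write $m=s(y+z)/2$ and $h=s(z-y)/2$. Then

$$\Delta=2\sinh m\sinh h,\qquad \Sigma=2(\cosh m\cosh h-1),\qquad D=2\cosh m\,\big(\cosh h-\cosh(h-\min(h,\alpha/2))\big).$$

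If $h\le\alpha/2$, the inequality $\sinh^2x\le2\cosh x\,(\cosh x-1)$ gives

$$\Delta^2\le4\,[2\cosh m\,(\cosh h-1)]\,[2\cosh h\,(\cosh m-1)]\le4D\Sigma.$$

If $h>\alpha/2$, put $r=\alpha/4$. Since $2\sinh(h-r)\cosh r=\sinh h+\sinh(h-2r)\ge\sinh h$,

$$\cosh h-\cosh(h-2r)=2\sinh(h-r)\sinh r\ge\tanh r\,\sinh h.$$

Thus $D\ge\Delta\tanh(\alpha/4)\ge\alpha\Delta/5$. This proves (B3).

*Step 2: one update.* Let $g\ge0$ be a local rule with $\mathbb P(g(o)>0)\le1/2$, and put $\Psi=\mathbb E\psi(g(o))$. We show that

$$\mathbb E\psi((Tg)(o))\le(1-\lambda)\Psi, \tag{B4}$$

with $\alpha=I/110$ and $\lambda=\alpha^2/40$ in case (a), and with $\alpha=1$ and $\lambda=\gamma/1620$ in case (b). By (B2), we need $\mathbb ED\ge2\lambda\Psi$.

In case (a), apply Theorem 3.3(a) to $\psi(g)$, then (B3) and the Cauchy–Schwarz inequality. Since $\mathbb E\Sigma=2\Psi$,

$$\alpha\Psi\le\mathbb E\Delta\le2\sqrt{2\Psi\,\mathbb ED}+5\,\mathbb ED/\alpha.$$

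If $\mathbb ED<\alpha^2\Psi/20$, the right side would be less than $(2/\sqrt{10}+1/4)\alpha\Psi<\alpha\Psi$, a contradiction.

In case (b), (B3) and $\Delta\le\Sigma$ give $(\sqrt{\psi(z)}-\sqrt{\psi(y)})^2\le5D$. The rule $\sqrt{\psi(g)}$ vanishes with probability at least $1/2$, so $\Psi\le2\operatorname{Var}\sqrt{\psi(g(o))}$. Theorem 3.3(b) now gives $\Psi\le810\,\mathbb ED/\gamma$.

*Step 3: iteration.* Let $g_t^\pm=(u_t-\mu)_\pm$ and $\Psi_t^\pm=\mathbb E\psi(g_t^\pm(o))$. The map $T$ is monotone, fixes zero, and commutes with adding constants and with changing sign. Hence $g_{t+1}^\pm\le Tg_t^\pm$, and by (B2) neither potential increases.

At every time, at least one of $g_t^+(o)$ and $g_t^-(o)$ is positive with probability at most $1/2$. By (B4), the product $\Psi_t^+\Psi_t^-$ contracts by the factor $1-\lambda$ at every step.

We have $\Psi_0^\pm\le\cosh s-1\le\frac12s^2e^s$ and $\psi(z)\ge\frac12s^2z^2$. Therefore, for at least one sign,

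$$\mathbb E\,g_H^\pm(o)^2\le e^{s-\lambda H/2}.$$

Since $\mathbb Eu_H(o)=\mu$, the two variables $g_H^\pm(o)$ have equal means. Thus

$$\mathbb E|u_H(o)-\mu|\le2e^{s/2-\lambda H/4}.$$

Finally, $s=\alpha H/\Lambda\le\lambda H/4$ whenever $\Lambda\ge4\alpha/\lambda$, and the bound is then at most $2e^{-\lambda H/8}$. Both parts follow with $C_0=17600$ and $c_0=1/(320\cdot110^2)$. $\square$

The upper bound in Theorem 3.2 is the case $\kappa=2$ of Theorem 3.1(a).

*Proof of Theorem 3.4(a)*

Put $w_t=u_t-\mu$ and $\bar f(v)=f(X_v)-\mu$, so that $w_{t+1}=\eta\bar f+(1-\eta)Tw_t$. Let $G=\mathbb E|\nabla w_t|$. Norms and inner products are taken at $o$.

For $\psi(z)=z^2$ we have $D\ge\frac12|\nabla w_t|\min(b,|\nabla w_t|)\ge\frac12(b|\nabla w_t|-b^2/4)$. By (B2),

$$\|Tw_t\|^2\le\|w_t\|^2-bG/4+b^2/16.$$

Also $\mathbb E|(Tw_t)(o)-w_t(o)|\le G/2$, so $\mathbb E|\nabla Tw_t|\le2G$. Theorem 3.3(c) then gives $\langle\bar f,Tw_t\rangle\le74\Lambda_fG$. Expanding the square,

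$$\|w_{t+1}\|^2\le(1-\eta)^2\|w_t\|^2+\eta^2+\frac{b^2}{16}+(1-\eta)\Big(148\eta\Lambda_f-\frac{(1-\eta)b}4\Big)G.$$

The last term is nonpositive, because $\eta\le1/2$ and $b=\eta\Lambda\ge1184\,\eta\Lambda_f$. Iterating,

$$\|w_H\|^2\le e^{-2\eta H}+\eta\,(1+\Lambda^2/16)\le(2+\Lambda)^2(\log H)/H.$$

Lemma 3.1 completes the proof. $\square$

*Proof of Theorem 4.1(b)*

Let $x=\varepsilon/\Phi^2$, $t=\lceil4\Phi^{-2}\log(1/x)\rceil$ and $k=\lceil x^{-2}\rceil$. Run $k$ chains from independent seeds, with independent $\mathrm{Binomial}(t,1/2)$ numbers of steps, and average their last reports.

In the ideal model, each last report comes from $t$ steps of the lazy walk. Its spectral gap is at least $\Phi^2/4$, and $|\nu/\pi-1|\le1$. The bias is therefore at most $(1-\Phi^2/4)^t\le x$, and the standard deviation of the average is at most $k^{-1/2}\le x$. Each chain contains an irregular recruitment with probability at most $2\varepsilon t$. The risk is thus at most $2x+2\varepsilon t$. $\square$

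## APPENDIX C: PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 3.4(b)*

Normalize the weights so that $W=Q$. Let $S$ attain $\Lambda_f$. Replacing $S$ by its complement if necessary, assume $\pi(S)\le1/2$. Put $q=Q(S,S^c)$ and $\theta=\varepsilon/q$, and suppose $\theta\le1/2$.

Form $W'$ by multiplying by $1-\theta$ the weight of every edge with an endpoint in $S$. For each $x\notin S$, add the weight lost at $x$ to the loop at $x$. Then $K'(x,\cdot)=K(x,\cdot)$ for $x\in S$. For $x\notin S$, the two laws are at total variation distance $\theta K(x,S)$. By Section 2.2, sampling with $K'$ is a violation of $K$ of rate $\theta q=\varepsilon$. Moreover,

$$\pi'(x)=\frac{\pi(x)(1-\theta1_S(x))}{1-\theta\pi(S)}\le2\pi(x),\qquad |\mu'-\mu|=\frac{\theta q\Lambda_f}{1-\theta\pi(S)}\ge\varepsilon\Lambda_f.$$

Take $\nu=\pi'$. $\square$

The remaining bounds use one family of networks. Let $L=\lfloor1/(4\Phi)\rfloor\ge1/(8\Phi)$ and $0<\delta\le1/2$. On $\{0,1,\dots,2L\}$, set

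$$Q(j,j+1)=Q(j+1,j)=\frac\delta{4L}\qquad(0\le j<2L).$$

Add loops at $0$ and $2L$ so that $\pi(0)=1-\delta$ and $\pi(j)=\delta/(2L)$ for $j\ge1$. Away from $0$ the chain is a simple random walk, which holds with probability $1/2$ at $2L$.

Every nonempty set of mass at most $1/2$ has mass at most $\delta$ and cuts an edge of the path. Hence $I\ge1/(4L)\ge\Phi$. All seeds are placed at $0$, so $\nu\le2\pi$.

We compare the traits $f_0\equiv0$ and $f_1(j)=1_{\{j>L\}}$, whose means are $0$ and $\delta/2$. If an estimator has the same expectation under both, its risk is at least $\delta/4$.

*Proof of the lower bound in Theorem 3.2*

Take $\delta=\min(1/2,4L\varepsilon)$. Under $f_0$ there are no violations. Under $f_1$, every recruitment from $0$ to $1$ is irregular, and irregular participants report zero. The rate is $\delta/(4L)\le\varepsilon$. All reports are zero in both cases, so the risk is at least $\delta/4\ge\frac18\min(1,\varepsilon/\Phi)$. $\square$

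*Proof of Theorem 4.1(a)*

Take $\delta=\min(1/2,2L^2\varepsilon)$. Under $f_1$ there are no violations. Split a chain into its independent excursions from $0$, counting a loop as an excursion. By the gambler's ruin formula, each excursion reaches $L+1$ with probability

$$\theta=\frac{K(0,1)}{L+1}\le\frac\delta{2L^2}\le\varepsilon.$$

Let $J$ be the index of the first excursion that does so. Then $J$ is geometric with parameter $\theta$. Every excursion takes at least one step, so all reports before wave $J$ are zero.

Under $f_0$, take $e\equiv\theta$. The first irregular participant in a chain then occurs at a wave $J'$ with the same law as $J$. Given $J'=j$, the adversary draws a report sequence from the law of the $f_1$ sequence conditioned on $J=j$, and uses it from wave $j$ on. The whole sequence has the same law under both traits. Doing this independently for each seed makes the two cases indistinguishable under single recruitment.

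For a linear estimator on a fixed forest, let $r_t$ be the mean report in wave $t$ under $f_1$. Then $r_t\le\mathbb P(J\le t)=1-(1-\theta)^t$. Under $f_0$, let an irregular participant in wave $t$ report 1 with probability $r_t/(1-(1-\theta)^t)$, and 0 otherwise. Every report then has the same mean under both traits.

In either case the risk is at least $\delta/4\ge\frac1{128}\min(1,\varepsilon/\Phi^2)$. $\square$

*Proof of Theorem 4.2*

Put $a=\log(2n)/L$. If $a>1$, then $\varepsilon/(\Phi\log2n)^2\le64\varepsilon\le16\varepsilon/\Phi$, and the claim follows from Theorem 3.2. So assume $a\le1$, and set $\theta=a^2/2$ and $\delta=\min(1/2,\varepsilon/a^2)$.

Under $f_0$ there are no violations. Under $f_1$, let $e(x,y)=\theta$ for all $(x,y)\ne(0,0)$, and let irregular participants report zero. The rate is at most $2\theta\delta\le\varepsilon$.

The function $\phi(j)=\cosh(a(2L+\frac12-j))$ satisfies $K\phi=(\cosh a)\phi$ on $\{1,\dots,2L\}$, and $(1-\theta)\cosh a\le1$. Hence $(1-\theta)^t\phi(X_t)$ is a supermartingale until the hitting time $\tau$ of $0$. For $j>L$,

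$$\mathbb E_j(1-\theta)^\tau\le\phi(j)/\phi(0)\le2e^{-aL}=1/n.$$

The kernel $K_\theta=K(1-e)$ of regular recruitment is reversible with respect to $\pi$. So a given participant in wave $t$ reports 1 with probability

$$\sum_{j>L}K_\theta^t(0,j)=\sum_{j>L}\frac{\pi(j)}{\pi(0)}K_\theta^t(j,0)\le\frac{\delta/2}{1-\delta}\cdot\frac1n\le\frac1{2n}.$$

Condition on the procedure's own randomness. When all reports are zero, it builds a fixed forest with at most $n$ vertices and returns a fixed value $Z$. Under $f_0$ this always happens. Under $f_1$ it happens with probability at least $1/2$, by a union bound over that forest. The risk $R$ therefore satisfies $\mathbb E|Z|\le R$ and $\mathbb E|Z-\delta/2|\le2R$. Hence $R\ge\delta/6$, which gives the result. $\square$

*Remark on degrees and identities.* For $\Phi\le1/12$, Theorems 3.2, 4.1(a) and 4.2 remain true, with smaller constants in the lower bounds, when only regular networks are allowed and the investigator also sees degrees and repeat enrollments.

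To see this, take $\delta$ rational and replace state $j$ by a group of $N\pi(j)$ people. Give weight $K(j,k)/(N\pi(k))$ to each pair of people from groups $j$ and $k$. Then $W_x=1$ for everyone and $\mu=p$. Irregular participants report the same degree and appear as new people. For a bounded sample size, the probability of any repeat enrollment tends to zero as $N\to\infty$.

It remains to check the conductance. Suppose a set contains a fraction $g(j)$ of group $j$, and has mass $s\le1/2$ and boundary $\partial$. Writing $g=g(X_o)$ and $g'=g(X_{o'})$,

$$2\partial=\mathbb E[g(1-g')+g'(1-g)]\ge\max\{\mathbb E|g-g'|,\ \mathbb Eg(1-g)\}.$$

By (A2), $s/2\le\operatorname{Var}g+\mathbb Eg(1-g)\le(4L+2)\partial$. The conductance is therefore at least $1/(12L)$, and the proofs apply with $L=\lfloor1/(12\Phi)\rfloor$.
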